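# On the ratio of an eigenvalue to the residual trace of a noncentral Wishart matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a $p\times n$ signal matrix, $p\le n$, observed in white Gaussian noise of unknown level. A standard test that its rank is at most $k\le p-2$ divides the $(k+1)$-th sample eigenvalue by the mean of the last $p-k$ eigenvalues, and takes its threshold from a pure noise matrix of size $(p-k)\times(n-k)$. This rule was proposed in the 1980s for interactions in two-way tables, on the basis of the limit of infinitely strong signals. We prove that it has exactly its nominal size over all fixed signals, real or complex, in every dimension. The same holds for any continuous statistic that increases with the ratios of consecutive trailing eigenvalues. We then drop the low rank assumption, and find the least favourable signal among all matrices within a given Frobenius distance of rank $k$. This gives a finite sample lower confidence bound for that distance, in units of the noise level. Finally, we extend the result for exact rank to Gaussian noise of unknown covariance, given an independent sample of at least $p$ noise vectors whose covariance is correct up to an unknown factor.

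*Keywords:* Ratio of eigenvalue to trace; Noncentral Wishart matrices; Number of signals; Multiplicative interaction; Stochastic ordering; Zonal polynomials.

*Subject classification:* 62H10, 62H15, 62H25, 60E15

## 1. Introduction

Let
$$Y=M+\sigma Z \tag{1.1}$$
be a $p\times n$ data matrix, where $M$ is a fixed unknown matrix and $\sigma>0$ is an unknown noise level. The entries of $Z$ are independent standard Gaussians, either real ($\beta=1$) or complex ($\beta=2$), with $\mathbb E|Z_{ij}|^2=1$. Transposing if necessary, we take $p\le n$. Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $YY^*/\sigma^2$, and $\omega_1\ge\dots\ge\omega_p$ those of $\Omega=MM^*/\sigma^2$. We study the random variables
$$U_k=\frac{\ell_{k+1}}{\frac1{p-k}\sum_{j>k}\ell_j},\qquad 0\le k\le p-2, \tag{1.2}$$
which can be computed without knowing $\sigma$.

The variable $U_0$ is the ratio of the largest eigenvalue to the average trace. Johnson and Graybill [9] used it to test for interaction in a two-way table without replication. Nadler [13] derived an accurate approximation to its distribution at $M=0$, in order to set thresholds for a prescribed false alarm rate. Once one interaction term or one signal has been found, the next question is how many there are. This leads to testing the hypothesis $\operatorname{rank}M\le k$ by means of $U_k$ or a related statistic [1, 2, 10].

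For $k\ge1$ the null distribution of $U_k$ depends on the unknown values $\omega_1,\dots,\omega_k$. When all of them tend to infinity, it converges to the pure noise distribution of $U_0$ in dimensions $(p-k)\times(n-k)$. Marasinghe [12] and Schott [15] proposed to take critical values from this limit, and the simple parametric bootstrap of [6] samples from it. For the covariance model, see [17] for the analogous limit and [16, 19] for high dimensional results with diverging spikes. The exact tests of [4] assume that $\sigma$ is known, and their null hypothesis involves the sample singular vectors. We know of no published proof that the critical values of Marasinghe and Schott keep their level when the signals have finite strength.

The obstacle is the denominator in Eq. (1.2). Interlacing bounds the trailing eigenvalues from above by those of the smaller noise matrix, as in Schott's bounds for tests of dimensionality [14]; see also [20] on monotonicity in the noncentrality. Such bounds settle the case of known $\sigma$. However, they move the numerator and the denominator of $U_k$ in the same direction. Nor does more signal always increase a scale invariant statistic: if $M$ has $p$ equal singular values that tend to infinity, then $U_0$ tends to its minimal value 1.

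In this paper we solve this problem together with a more general one. Real signals seldom have exactly low rank, so we consider the squared distance to rank $k$ in units of the noise level,
$$\delta_k(M)=\min_{\operatorname{rank}A\le k}\frac{\|M-A\|_F^2}{\sigma^2}=\sum_{j>k}\omega_j .$$
Let $\tilde Z$ be a standard Gaussian matrix of size $(p-k)\times(n-k)$, and let $\tilde Y_\delta$ be obtained by adding $\sqrt\delta$ to its $(1,1)$ entry. Denote by $\tilde U_\delta$ the ratio of the largest eigenvalue of $\tilde Y_\delta\tilde Y_\delta^*$ to its average trace. Our main result, specialized to $U_k$, is the identity
$$\sup_{M:\ \delta_k(M)\le\delta}\Pr[U_k>c]=\Pr[\tilde U_\delta>c], \tag{1.3}$$
valid for $\beta=1,2$, all $k+2\le p\le n$, all $\delta\ge0$ and all $c$.

For $\delta=0$, Eq. (1.3) shows that the distribution studied in [13] gives the exact worst case false alarm rate at every step of the sequential procedure. In this case we prove much more, namely a coupling that compares all the trailing eigenvalues and all their ratios at once. For $\delta>0$, Eq. (1.3) yields a confidence bound for the signal that any rank $k$ approximation must leave out.

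## 2. Distribution of the trailing eigenvalues

We begin with two orderings of vectors $x,y$ with positive entries arranged in decreasing order, both of length $q$. We write
$$x\trianglelefteq y\quad\text{if}\quad \frac{y_1}{x_1}\ge\frac{y_2}{x_2}\ge\dots\ge\frac{y_q}{x_q}\ge1 .$$
This is the coordinatewise order in the variables
$$\rho(x)=\Big(\log\frac{x_1}{x_2},\dots,\log\frac{x_{q-1}}{x_q},\ \log x_q\Big).$$
We write $x\preceq y$ for majorization: the sums of $x$ and $y$ are equal, and for each $r$ the $r$ largest entries of $x$ have a sum not exceeding that of the $r$ largest entries of $y$. The same definition applies to arbitrary real vectors. Put $\bar x=x/\sum_jx_j$. Then
$$x\trianglelefteq y\quad\Longrightarrow\quad \bar x\preceq\bar y, \tag{2.1}$$
because $\sum_{j\le r}y_j/\sum_{j\le r}x_j\ge y_r/x_r\ge\sum_{j>r}y_j/\sum_{j>r}x_j$.

For random vectors, or their laws, a subscript $st$ means that the order holds almost surely under some coupling. By Strassen's theorem [18], this is equivalent to the inequality between expectations of all bounded increasing functions of $\rho$, or of the partial sums in the case of $\preceq_{st}$. By mollification it suffices to use smooth functions with bounded gradient. Both stochastic orders are transitive and are preserved by mixtures.

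Next we recall some facts on zonal polynomials, see [5, Ch. XI] and [8]. Let $\theta=\beta/2$. For a partition $\kappa=(\kappa_1\ge\dots\ge\kappa_p\ge0)$, put $|\kappa|=\sum_a\kappa_a$ and $m_r=\kappa_r-\kappa_{r+1}$, with $\kappa_{p+1}=0$. Define
$$\Delta_\kappa(X)=\prod_{r=1}^p(\det X_{[r]})^{m_r},\qquad \phi_\kappa(X)=\int\Delta_\kappa(H^*XH)\,dH .$$
Here $X_{[r]}$ is the upper left $r\times r$ block, and $dH$ is the Haar probability measure on $O(p)$ or $U(p)$. The zonal polynomials $C_\kappa$ are positive multiples of the $\phi_\kappa$, and satisfy $\sum_{|\kappa|=m}C_\kappa(X)=(\operatorname{Tr}X)^m$.

For $L=\operatorname{diag}(\ell_1,\dots,\ell_p)$, the Cauchy–Binet formula gives
$$\det(H^*LH)_{[r]}=\sum_{|I|=r}|\det H_{I,\{1,\dots,r\}}|^2\prod_{i\in I}\ell_i . \tag{2.2}$$
Hence $\Delta_\kappa(H^*LH)$ and $C_\kappa(L)$ are polynomials in $\ell$ with nonnegative coefficients, and they contain only monomials $\ell^\eta$ with $\eta\preceq\kappa$.

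Let $w(W)\propto(\det W)^{\theta(n-p+1)-1}e^{-\theta\operatorname{Tr}W}$ be the central Wishart density. We denote by $\mathcal R^{p,n}_\kappa$ the law with density
$$\frac{\Delta_\kappa(\theta W)}{(\theta n)_\kappa}\,w(W),\qquad (s)_\kappa=\prod_{a=1}^p\frac{\Gamma(s-\theta(a-1)+\kappa_a)}{\Gamma(s-\theta(a-1))},$$
known as a Riesz distribution. If $W=RR^*$ is the Cholesky factorization, then $\Delta_\kappa(W)=\prod_aR_{aa}^{2\kappa_a}$. Bartlett's decomposition therefore shows that under $\mathcal R^{p,n}_\kappa$ the entries of $R$ are independent, with
$$R_{ab}\ \text{standard Gaussian for }a>b,\qquad \theta R_{aa}^2\sim\operatorname{Gamma}\big(\theta(n-a+1)+\kappa_a\big). \tag{2.3}$$
We write $\pi^{p,n}_\kappa$ for the law of the normalized spectrum $\bar\ell$ under $\mathcal R^{p,n}_\kappa$.

By James [8], the density of the eigenvalues in the model (1.1), relative to their density at $M=0$, is
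$$\sum_\kappa P_\Omega(\kappa)\,\frac{\phi_\kappa(\theta L)}{(\theta n)_\kappa},\qquad P_\Omega(\kappa)=e^{-\theta\operatorname{Tr}\Omega}\,\frac{C_\kappa(\theta\Omega)}{|\kappa|!}. \tag{2.4}$$
Thus $\ell$ may be generated by drawing a partition $\kappa$ from $P_\Omega$ and taking the spectrum of a matrix with law $\mathcal R^{p,n}_\kappa$.

Our results rest on two lemmas, proved in the appendices.

**Lemma 1.** *Let $\kappa$ be a partition with at most $p$ parts, and let*
$$f_j(\ell)=\int|H_{j1}|^2\,\Delta_\kappa(H^*LH)\,dH .$$
*If $\ell_1\ge\dots\ge\ell_p>0$, then $f_1(\ell)\ge\dots\ge f_p(\ell)$.*

**Lemma 2.** *Let $p\le n$, and let $\lambda$ be a partition with at most $p$ parts. For every integer $m\ge|\lambda|$,*
$$\pi^{p,n}_\lambda\preceq_{st}\pi^{p,n}_{(m,0,\dots,0)} .$$

Lemma 1 says that under a Riesz law, given the eigenvalues, an eigenvector with a larger eigenvalue has on average a larger first coordinate.

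Let $\ell^{(k)}=(\ell_{k+1},\dots,\ell_p)$, and let $\tilde\ell_\delta$ be the vector of ordered eigenvalues of $\tilde Y_\delta\tilde Y_\delta^*$. In all three theorems below, $\beta\in\{1,2\}$ and $k+2\le p\le n$.

**Theorem 2.1.** *In the model (1.1), if $\operatorname{rank}M\le k$, then*
$$\ell^{(k)}\trianglelefteq_{st}\tilde\ell_0 .$$
*For such signals, $\ell^{(k)}$ converges in distribution to $\tilde\ell_0$ as $\omega_k\to\infty$.*

**Theorem 2.2.** *In the model (1.1), let $M$ be a matrix of any rank with $\delta_k(M)\le\delta$. Then*
$$\overline{\ell^{(k)}}\preceq_{st}\overline{\tilde\ell_\delta}.$$
*If $\omega_{k+1}=\delta$ and $\omega_{k+2}=0$, then $\ell^{(k)}$ converges in distribution to $\tilde\ell_\delta$ as $\omega_k\to\infty$.*

For $k=0$ the two limits are to be read as equalities in distribution.

We comment on the statements before giving the proof. Interlacing gives a coupling in which each trailing eigenvalue is below its counterpart in $\tilde\ell_0$. Theorem 2.1 adds that the larger eigenvalues are reduced by larger factors, which is what a scale invariant test requires. Theorem 2.2 describes the least favourable signal at a given distance from rank $k$. It has $k$ infinitely strong components, and all of its remaining energy lies in one further component.

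*Proof of Theorems 2.1 and 2.2.* We take $\sigma=1$. The proof has three steps. We first remove the top eigenvalues of a Riesz matrix one at a time, then average over the partition in Eq. (2.4), and finally compute the limit of strong signals.

*Step 1.* Let $W$ have law $\mathcal R^{p,n}_\kappa$, where $\kappa$ is any partition with at most $p$ parts. For $t\ge0$ put
$$W_t=D_tWD_t,\qquad D_t=\operatorname{diag}(e^{t/2},1,\dots,1).$$
This map is linear, and it multiplies every leading principal minor by $e^t$. With $\tau=1-e^{-t}$, the density of $W_t$ at a matrix $X$ is therefore proportional to
$$e^{\theta\tau X_{11}}\Delta_\kappa(X)\,w(X)=\sum_{m\ge0}\frac{(\theta\tau)^m}{m!}\,\Delta_{\kappa+me_1}(X)\,w(X), \tag{2.5}$$
where $e_a$ denotes the $a$-th unit vector.

Write $W_t=H^*LH$, with the eigenvalues in decreasing order. Since $w$ is invariant, we may take the conditional law of $H$ given $L$ to be Haar measure weighted by $\sum_m\frac{(\theta\tau)^m}{m!}\Delta_{\kappa+me_1}(H^*LH)$. By Lemma 1,
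$$\mathbb E\big[|H_{11}|^2\,\big|\,L\big]\ge\dots\ge\mathbb E\big[|H_{p1}|^2\,\big|\,L\big]\ge0. \tag{2.6}$$

The matrix $W_t$ has the same eigenvalues as $W^{1/2}D_t^2W^{1/2}$, so each $\log\ell_j(W_t)$ is 1-Lipschitz in $t$. For fixed $t$ the eigenvalues are almost surely simple. As $\frac d{dt}W_t=\frac12(e_1e_1^*W_t+W_te_1e_1^*)$, first order perturbation theory gives
$$\frac d{dt}\log\ell_j(W_t)=|H_{j1}|^2 .$$
Let $\psi$ be a smooth bounded increasing function on $\mathbb R^p$ with bounded gradient, and set $H_{p+1,1}=0$. By dominated convergence and Eq. (2.6),
$$\frac d{dt}\,\mathbb E\,\psi\big(\rho(\ell(W_t))\big)=\sum_{j=1}^p\mathbb E\Big[\partial_j\psi\big(\rho(\ell(W_t))\big)\big(|H_{j1}|^2-|H_{j+1,1}|^2\big)\Big]\ge0. \tag{2.7}$$

Let $W'$ be the Schur complement of the entry $W_{11}$ in $W$. As $t\to\infty$,
$$W_t^{-1}=D_t^{-1}W^{-1}D_t^{-1}\to\operatorname{diag}\big(0,(W')^{-1}\big),$$
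so that $\ell_{j+1}(W_t)\to\ell_j(W')$ for $1\le j<p$. We apply Eq. (2.7) to functions $\psi$ that do not depend on their first argument, and obtain
$$(\ell_2(W),\dots,\ell_p(W))\trianglelefteq_{st}\ell(W').$$
The Cholesky factor of $W'$ is $R$ with its first row and column removed. By Eq. (2.3), $W'$ has law $\mathcal R^{p-1,n-1}_{(\kappa_2,\dots,\kappa_p)}$.

Deleting the first entry of two vectors preserves the order $\trianglelefteq$, so the argument can be repeated. With $\kappa^{(k)}=(\kappa_{k+1},\dots,\kappa_p)$, we conclude that
$$\ell^{(k)}(W)\trianglelefteq_{st}\ell(W''),\qquad W''\sim\mathcal R^{p-k,n-k}_{\kappa^{(k)}} . \tag{2.8}$$

*Step 2.* Let $c_{\kappa\eta}\ge0$ be the coefficient of $\ell^\eta$ in $C_\kappa(L)$. Draw a pair $(\kappa,\eta)$ with probability
$$e^{-\theta\operatorname{Tr}\Omega}\,\frac{c_{\kappa\eta}}{|\kappa|!}\prod_j(\theta\omega_j)^{\eta_j}.$$
Summing over $\eta$ shows that $\kappa$ has law $P_\Omega$. Since $\sum_\kappa c_{\kappa\eta}$ is a multinomial coefficient, the $\eta_j$ are independent Poisson variables with means $\theta\omega_j$. Moreover $\eta\preceq\kappa$, and hence
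$$|\kappa^{(k)}|\le\sum_{j>k}\eta_j\sim\operatorname{Poisson}\big(\theta\,\delta_k(M)\big). \tag{2.9}$$

If $\operatorname{rank}M\le k$, then $\kappa^{(k)}=0$, and $W''$ in Eq. (2.8) is a central Wishart matrix. Averaging over $\kappa$ proves the inequality in Theorem 2.1.

Now let $\delta_k(M)\le\delta$. Adding an independent Poisson variable to the right side of Eq. (2.9), we obtain $K\sim\operatorname{Poisson}(\theta\delta)$ with $|\kappa^{(k)}|\le K$. By Eqs. (2.8) and (2.1) and Lemma 2,
$$\overline{\ell^{(k)}}\ \preceq_{st}\ \mathbb E\,\pi^{p-k,n-k}_{\kappa^{(k)}}\ \preceq_{st}\ \mathbb E\,\pi^{p-k,n-k}_{(K,0,\dots,0)} ,$$
where the expectations denote mixtures of laws. To identify the last mixture, apply the construction of this step to $\tilde Y_\delta$. Its mean has rank one, so its partition has at most one nonzero part, and the size of that part is $\operatorname{Poisson}(\theta\delta)$. The last mixture is therefore the law of $\overline{\tilde\ell_\delta}$. This proves the inequality in Theorem 2.2.

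*Step 3.* Let $\omega_{k+1}=\delta\ge0$ and $\omega_{k+2}=0$. After rotations we may assume that $M$ is block diagonal with upper left block $M_1=\operatorname{diag}(\sqrt{\omega_1},\dots,\sqrt{\omega_k})$, and that the lower right block of $Y$ is $\tilde Y_\delta$. Put $J=\operatorname{diag}(M_1^{-1},I_{p-k})$. As $\omega_k\to\infty$ with $Z$ fixed,
$$JY\to\begin{pmatrix}I_k&0\\ Z_{21}&\tilde Y_\delta\end{pmatrix},$$
where $Z_{21}$ is the lower left block of $Z$. The limit has full row rank almost surely. Consequently
$$(YY^*)^{-1}=J(JYY^*J)^{-1}J\to\operatorname{diag}\big(0,(\tilde Y_\delta\tilde Y_\delta^*)^{-1}\big), \tag{2.10}$$
which gives both convergence statements. $\square$

The same method applies when the noise is not white. Suppose that
$$Y=M+\Sigma^{1/2}Z,\qquad S=\gamma\,\Sigma^{1/2}Z_0Z_0^*\Sigma^{1/2}, \tag{2.11}$$
where $Z_0$ is a standard Gaussian $p\times N$ matrix independent of $Z$, and $N\ge p$. Both the positive definite matrix $\Sigma$ and the factor $\gamma>0$ are unknown. In this model we let $\ell$ denote the eigenvalues of $\gamma S^{-1}YY^*$. Their ratios can be computed without knowing $\gamma$.

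**Theorem 2.3.** *In the model (2.11), let $\operatorname{rank}M\le k$. Let $\tilde\ell$ be the eigenvalues of $(\tilde Z_0\tilde Z_0^*)^{-1}\tilde Z\tilde Z^*$, where $\tilde Z_0$ is a standard Gaussian $(p-k)\times N$ matrix independent of $\tilde Z$. Then $\ell^{(k)}\trianglelefteq_{st}\tilde\ell$. Moreover, $\ell^{(k)}$ converges in distribution to $\tilde\ell$ as the $k$-th singular value of $\Sigma^{-1/2}M$ tends to infinity.*

*Proof.* By invariance we may take $\Sigma=I$ and $\gamma=1$, and we put $\Omega=MM^*$. The convergence follows from Eq. (2.10), since the numbers $1/\ell_j$ are the eigenvalues of $(YY^*)^{-1}S$.

At $M=0$, $\ell$ is distributed as the spectrum of a matrix $X$ with the invariant density
$$v(X)\propto(\det X)^{\theta(n-p+1)-1}\det(I+X)^{-\theta(n+N)} .$$
Put $B=X(I+X)^{-1}$. By [8], for general $M$ the density of the eigenvalues is multiplied by
$$\sum_\kappa P_\Omega(\kappa)\,\frac{(\theta(n+N))_\kappa}{(\theta n)_\kappa}\,\phi_\kappa(B).$$
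Thus the law of $\ell$ is a mixture of the spectral laws of matrices with densities proportional to $\Delta_\kappa(B)v(X)$. By Eq. (2.9), only partitions with $\kappa^{(k)}=0$ occur. It suffices to carry out Step 1 for each of these densities.

Let a prime denote the Schur complement of the $(1,1)$ entry. From $B^{-1}=I+X^{-1}$ we get $B'=X'(I+X')^{-1}$. Also,
$$\Delta_\kappa(B)=B_{11}^{\kappa_1}\,\Delta_{\kappa^{(1)}}(B'),\qquad B_{11}=\frac{\det X}{\det(I+X)\det B'} .$$
Replacing $X$ by $D_t^{-1}XD_t^{-1}$ leaves $X'$ unchanged and multiplies $\det X$ by $e^{-t}$. It turns $\det(I+X)$ into
$$e^{-t}\det(D_t^2+X)=(1-\tau B_{11})\det(I+X).$$
The density of $D_tXD_t$ is therefore proportional to
$$(1-\tau B_{11})^{-\theta(n+N)-\kappa_1}\,\Delta_\kappa(B)\,v(X).$$
As in Eq. (2.5), this is a nonnegative combination of the functions $\Delta_{\kappa+me_1}(B)v(X)$. The matrices $B$ and $X$ have the same eigenvectors, in the same order. So Lemma 1 again gives Eqs. (2.6) and (2.7), and hence $(\ell_2(X),\dots,\ell_p(X))\trianglelefteq_{st}\ell(X')$.

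It remains to find the law of $X'$. The density of $B$ on $0<B<I$ is proportional to
$$\Delta_\kappa(B)(\det B)^{\theta(n-p+1)-1}\det(I-B)^{\theta(N-p+1)-1}.$$
Put $b=B_{11}$, and write the rest of the first column of $B$ as $\sqrt{b(1-b)}\,(I-B')^{1/2}y$. Then
$$\det B=b\det B',\qquad \det(I-B)=(1-b)(1-\|y\|^2)\det(I-B').$$
The domain becomes the product of $0<b<1$, $\|y\|<1$ and $0<B'<I$. The Jacobian is a function of $b$ times $\det(I-B')^\theta$. Hence $B'$ has a density of the same form as $B$, with $(p,n,N,\kappa)$ replaced by $(p-1,n-1,N,\kappa^{(1)})$. Repeating the argument $k$ times proves the theorem. $\square$

**Remarks:** i) By conditioning, the three inequalities also hold for a random $M$ that is independent of the noise and satisfies the hypothesis almost surely. The signals may be non-Gaussian and dependent across observations. The Gaussian spiked covariance model is a special case.

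ii) For $p\ge k+3$ and large $\delta$, majorization in Theorem 2.2 cannot be replaced by the order $\trianglelefteq$. If $\omega_{k+1}=\omega_{k+2}=\delta/2$, then $\ell_{k+2}/\ell_{k+3}$ tends to infinity with $\delta$. The corresponding ratio for $\tilde Y_\delta$ stays bounded in probability.

iii) The proofs use the Gaussian distribution of the noise in an essential way. The theorems control false alarms, and we make no claim about optimal power.

## 3. Thresholds and confidence bounds

**Corollary 3.1.** *Consider the model (1.1) with $k+2\le p\le n$, and let $c$ be any real number.*

*(a) If $V(x)$ is a continuous nondecreasing function of the ratios $x_j/x_{j+1}$, then*
$$\sup_{\operatorname{rank}M\le k}\Pr[V(\ell^{(k)})>c]=\Pr[V(\tilde\ell_0)>c].$$
*The same holds in the model (2.11), with $\tilde\ell$ in place of $\tilde\ell_0$.*

*(b) If $V(x)$ is a continuous function of $\bar x$ that is nondecreasing under majorization, then for every $\delta\ge0$,*
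$$\sup_{\delta_k(M)\le\delta}\Pr[V(\ell^{(k)})>c]=\Pr[V(\tilde\ell_\delta)>c].$$

*Proof.* The couplings show that each left side is at most the right side. Since the set $\{V>c\}$ is open, the reverse inequalities follow from the convergence in distribution. $\square$

Taking $V(x)=(p-k)\bar x_1$ in part (b) gives Eq. (1.3). Part (b) also covers Bartlett's statistic $-\sum_j\log\bar x_j$ [2], and the statistic $\sum_j\bar x_j^2$ studied in [16, 19]. Part (a) covers, in addition, the ratios $\ell_{j}/\ell_{j+1}$ with $j>k$ used in [1], and their maximum.

Let $c_k(\alpha,\delta)$ be the upper $\alpha$ quantile of $\tilde U_\delta$, whose distribution is continuous. We note three consequences.

*Two-way tables.* Consider an $a\times b$ table with additive main effects and independent Gaussian errors of equal variance. Taking orthonormal row and column contrasts gives the model (1.1) with $\beta=1$ and $\{p,n\}=\{a-1,b-1\}$, where $M$ represents the interaction. The test of Marasinghe and Schott for at most $k$ multiplicative terms rejects when $U_k>c_k(\alpha,0)$. By Eq. (1.3), its size is exactly $\alpha$.

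*The number of signals.* Let $\hat k$ be the smallest $k$ with $U_k\le c_k(\alpha,0)$, and put $\hat k=p-1$ if there is none. Overestimation requires a rejection at the true rank. Hence, for every $M$ and $\sigma$,
$$\Pr[\hat k\le\operatorname{rank}M]\ge1-\alpha .$$

*The distance to low rank.* Fix $k$, and let $\hat\delta_k=\inf\{\delta\ge0:U_k\le c_k(\alpha,\delta)\}$. If $\hat\delta_k>\delta_k(M)$, then $U_k>c_k(\alpha,\delta_k(M))$. Hence, with no assumption on the rank of $M$,
$$\Pr[\delta_k(M)\ge\hat\delta_k]\ge1-\alpha .$$

The thresholds involve no unknown parameter and can be simulated. For $\delta=0$ one may instead use the corrected Tracy–Widom formula of [13] in dimensions $(p-k)\times(n-k)$. By Eq. (1.3), the worst case false alarm rate then differs from $\alpha$ by exactly the error of that formula under pure noise, however large $k$ is.

For real data and $k=p-2$ the answer is elementary. In this case $s=\tilde U_0-1$ has density proportional to $s(1-s^2)^{(n-p-1)/2}$ on $(0,1)$, and therefore
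$$\sup_{\operatorname{rank}M\le p-2}\Pr[U_{p-2}>c]=\big(c(2-c)\big)^{(n-p+1)/2},\qquad 1\le c\le2 .$$

## Appendix A. Proof of Lemma 1

We show that $f=(f_1,\dots,f_p)$ is an eigenfunction of a certain operator, and that the leading terms of $f$ are correctly ordered. We then recover $f$ from its leading terms through a semigroup that preserves the ordering. The operator is the Calogero–Sutherland operator with exchange terms. Its triangular action on monomials is classical, see [7, Chs. 11–12], and we derive what we need.

Call a tuple $g=(g_1,\dots,g_p)$ of polynomials *equivariant* if permuting the variables permutes the components in the same way. Let $\mathcal K$ be the set of equivariant tuples of homogeneous polynomials of degree $|\kappa|$ such that $g_1\ge\dots\ge g_p$ on the chamber
$$\mathcal C=\{\ell_1>\dots>\ell_p>0\}.$$
Equivalently, $g_i(\ell)\ge g_j(\ell)$ at every positive $\ell$ with $\ell_i\ge\ell_j$. The set $\mathcal K$ is a closed cone in a finite dimensional space. We have to show that $f\in\mathcal K$.

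*The eigenvalue equation.* Let $h$ be the first column of $H$, and define
$$F(X)=\int hh^*\,\Delta_\kappa(H^*XH)\,dH .$$
Then $F(QXQ^*)=QF(X)Q^*$ for every orthogonal or unitary $Q$. Taking $Q$ to be a diagonal sign matrix shows that $F(L)=\operatorname{diag}(f_1,\dots,f_p)$. Taking $Q$ to be a permutation matrix shows that $f$ is equivariant.

For a function $G$ on positive definite matrices, put
$$\mathcal DG(X)=\sum_E\frac{d^2}{d\epsilon^2}\,G(X+\epsilon AEA^*)\Big|_{\epsilon=0},\qquad AA^*=X,$$
where $E$ runs over an orthonormal basis of the symmetric or Hermitian matrices for the trace inner product. The sum does not depend on the basis, and hence not on the choice of $A$. In particular, $\mathcal D$ commutes with the substitution $X\mapsto H^*XH$.

We use the basis consisting of $e_ie_i^*$ and $(ze_ie_l^*+\bar ze_le_i^*)/\sqrt2$ for $i<l$. Here $z=1$ in the real case and $z\in\{1,\sqrt{-1}\}$ in the complex case. For lower triangular $A$,
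$$\Delta_\kappa(X+\epsilon AEA^*)=\Delta_\kappa(X)\,\Delta_\kappa(I+\epsilon E).$$
The last factor equals $(1+\epsilon)^{\kappa_i}$ for the first kind of basis element, and $(1-\epsilon^2/2)^{\kappa_l}$ for the second. It follows that $\mathcal D\Delta_\kappa=\Lambda(\kappa)\Delta_\kappa$, and therefore $\mathcal DF=\Lambda(\kappa)F$, where
$$\Lambda(\eta)=\sum_i\eta_i(\eta_i-1)-\beta\sum_{i<l}\min(\eta_i,\eta_l).$$

We evaluate this identity at a diagonal matrix $L$ with distinct entries, taking $A=L^{1/2}$. Up to $O(\epsilon^4)$, adding $\epsilon(ze_ie_l^*+\bar ze_le_i^*)$ to $L$ changes $\ell_i$ and $\ell_l$ by $\pm\epsilon^2/(\ell_i-\ell_l)$. To the same accuracy, it rotates their eigenvectors through an angle whose squared sine is $\epsilon^2/(\ell_i-\ell_l)^2$. Let $s_{il}$ be the operator that exchanges the variables $\ell_i$ and $\ell_l$. By equivariance, the $(j,j)$ entry of the identity reads
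$$(\mathcal H_0+\beta\mathcal H_1)f_j=\Lambda(\kappa)f_j, \tag{A.1}$$
where $\mathcal H_0=\sum_i\ell_i^2\partial_i^2$, $\ \mathcal H_1=\sum_{i<l}T_{il}$, and
$$T_{il}=\frac{\ell_i\ell_l}{\ell_i-\ell_l}(\partial_i-\partial_l)-\frac{\ell_i\ell_l}{(\ell_i-\ell_l)^2}(1-s_{il}).$$

Note that $T_{il}=T_{li}$. For $a\ge b$, direct calculation gives
$$T_{il}\,\ell_i^a\ell_l^b=-b\,\ell_i^a\ell_l^b+\sum_{r=1}^{a-b-1}(a-b-r)\,\ell_i^{a-r}\ell_l^{b+r}. \tag{A.2}$$
Thus $\mathcal H_0$ and $\mathcal H_1$ preserve homogeneous polynomials of each degree. They commute with permutations, so they also preserve equivariance.

Put $\mathcal H=\mathcal H_0+\beta\mathcal H_1$. By Eq. (A.2), $\mathcal H\ell^\eta$ equals $\Lambda(\eta)\ell^\eta$ plus monomials whose exponents are strictly majorized by $\eta$. The function $\Lambda$ is symmetric and strictly convex, so it is strictly increasing under majorization.

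Let $f^0$ be the part of $f$ made of the monomials whose exponents are permutations of $\kappa$. By Eq. (2.2), the components of $f-f^0$ lie in the span of the monomials with exponents strictly majorized by $\kappa$. This span is invariant under $\mathcal H$, and all eigenvalues of $\mathcal H$ on it are smaller than $\Lambda(\kappa)$. Together with Eq. (A.1), this gives
$$f=\lim_{t\to\infty}e^{-t\Lambda(\kappa)}e^{t\mathcal H}f^0 . \tag{A.3}$$

*The leading terms.* By Eq. (2.2), the coefficient of $\ell^\kappa$ in $f_j$ is
$$d_j=\int|h_j|^2\prod_r|\det H_{[r]}|^{2m_r}\,dH .$$
Let $h_{[r]}$ be the projection of $h$ on the first $r$ coordinates, which is almost surely nonzero. Choose unit vectors $u_2,\dots,u_p$ successively, as functions of $h$ only, so that $u_r$ is supported on the first $r$ coordinates and is orthogonal to $h,u_2,\dots,u_{r-1}$. They form an orthonormal basis of $h^\perp$. Hence the matrix $\hat H=(u_a^*He_b)_{2\le a,b\le p}$ is Haar distributed and independent of $h$.

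Expressing the columns of $H_{[r]}$ in the basis $h_{[r]}/\|h_{[r]}\|,u_2,\dots,u_r$, we find
$$|\det H_{[r]}|=\|h_{[r]}\|\,|\det\hat H_{[r-1]}| .$$
Therefore, with a constant $c>0$ that does not depend on $j$,
$$d_j=c\;\mathbb E\Big[|h_j|^2\prod_r\big(|h_1|^2+\dots+|h_r|^2\big)^{m_r}\Big].$$
Exchanging $h_j$ and $h_{j+1}$ preserves the law of $h$ and changes only the factor with $r=j$. That factor is nondecreasing in $|h_j|^2$. Symmetrizing over this exchange gives $d_j\ge d_{j+1}$.

By equivariance, $d_a=d_b$ whenever $\kappa_a=\kappa_b$. So $d_a=d(\kappa_a)$ for a nondecreasing function $d$, and $f_j^0=\sum_\eta d(\eta_j)\ell^\eta$, the sum being over the distinct permutations $\eta$ of $\kappa$. At a positive $\ell$ with $\ell_i\ge\ell_j$,
$$f_i^0-f_j^0=\sum_{\eta:\ \eta_i>\eta_j}\big(d(\eta_i)-d(\eta_j)\big)\,(1-s_{ij})\ell^\eta\ge0 .$$
Hence $f^0\in\mathcal K$.

*Invariance of the cone.* In finite dimensions,
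$$e^{t\mathcal H}=\lim_{m\to\infty}\big(e^{t\mathcal H_0/m}e^{t\beta\mathcal H_1/m}\big)^m .$$
In view of Eq. (A.3), it remains to show that $e^{t\mathcal H_0}$ and $e^{t\mathcal H_1}$ preserve $\mathcal K$ for $t>0$. Let $g\in\mathcal K$.

For the first semigroup, a check on monomials gives
$$e^{t\mathcal H_0}g(\ell)=\mathbb E\,g\big(\ell_1e^{\sqrt{2t}\zeta_1-t},\dots,\ell_pe^{\sqrt{2t}\zeta_p-t}\big),$$
where the $\zeta_i$ are independent real standard Gaussians. In the variables $y=\log\ell$, the function $g_i-g_j$ is nonnegative on the half space $y_i\ge y_j$, and is odd under reflection in its boundary. An isotropic Gaussian density centered in this half space is at least as large at each point of the half space as at its mirror image. Hence $e^{t\mathcal H_0}g\in\mathcal K$.

For the second semigroup, equivariance gives
$$\mathcal H_1g_j=\sum_iV_i\,\partial_ig_j+\sum_{l\ne j}c_{jl}(g_l-g_j),\qquad V_i=\sum_{l\ne i}\frac{\ell_i\ell_l}{\ell_i-\ell_l},\qquad c_{jl}=\frac{\ell_j\ell_l}{(\ell_j-\ell_l)^2}.$$
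Let $\ell(s)$ solve $\dot\ell=V(\ell)$ with $\ell(0)\in\mathcal C$. Along this flow $\sum_i\ell_i$ is constant, and $\frac d{ds}\sum_i\log\ell_i=-\binom p2$. With $a_i=\sum_{l\ne i}(\ell_i-\ell_l)^{-1}$ we have $V_i=\ell_i^2a_i-(p-1)\ell_i$, and so
$$\frac d{ds}\sum_{i<l}\log(\ell_i-\ell_l)=\sum_ia_iV_i=\sum_i\ell_i^2a_i^2-(p-1)\binom p2\ge-(p-1)\binom p2 .$$
These three facts keep the solution in a compact subset of $\mathcal C$ on bounded time intervals. It therefore exists for all $s\ge0$.

For $0\le s\le t$, put $v(s)=(e^{s\mathcal H_1}g)(\ell(t-s))$. Then $v(0)$ has nonincreasing entries, and
$$\dot v_j=\sum_{l\ne j}c_{jl}(v_l-v_j),$$
with the coefficients evaluated at $\ell(t-s)$. The differences $\xi_j=v_j-v_{j+1}$ satisfy
$$\dot\xi_j=-b_j\xi_j+\sum_{l<j}(c_{jl}-c_{j+1,l})(\xi_l+\dots+\xi_{j-1})+\sum_{l>j+1}(c_{j+1,l}-c_{jl})(\xi_{j+1}+\dots+\xi_{l-1}),$$
where $b_j=2c_{j,j+1}+\sum_{l<j}c_{j+1,l}+\sum_{l>j+1}c_{jl}$.

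Since $c_{jl}$ is a decreasing function of $|\log(\ell_j/\ell_l)|$, all off-diagonal coefficients of this linear system are nonnegative. Such a system preserves nonnegativity. Thus $v(t)=(e^{t\mathcal H_1}g)(\ell(0))$ has nonincreasing entries. As $\ell(0)\in\mathcal C$ was arbitrary, $e^{t\mathcal H_1}g\in\mathcal K$. $\square$

## Appendix B. Proof of Lemma 2

We realize $\pi_\lambda=\pi_\lambda^{p,n}$ as the limit of a random growth process on partitions, and show that this process preserves majorization. Monotonicity of this kind for random Young diagrams was studied by Bufetov and Gorin [3].

*The growth process.* For a partition $\lambda$, put $x_a=\lambda_a+\theta(n-a+1)$. These numbers are positive, and $x_a-x_{a+1}\ge\theta$. The Pieri formula for Jack polynomials [11, Ch. VI], in the normalization $\phi_\lambda(I)=1$, states that
$$(\operatorname{Tr}L)\,\phi_\lambda(L)=\sum_{a=1}^p\ \prod_{b\ne a}\Big(1+\frac\theta{x_a-x_b}\Big)\,\phi_{\lambda+e_a}(L). \tag{B.1}$$
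The coefficients are nonnegative, and vanish when $\lambda+e_a$ is not a partition.

As in [13], we use the fact that the trace of a central Wishart matrix is independent of its normalized spectrum, with $\theta\operatorname{Tr}W\sim\operatorname{Gamma}(\theta np)$. Since $\phi_\lambda$ is homogeneous of degree $|\lambda|$,
$$\pi_\lambda(du)=\frac{\Gamma(\theta np+|\lambda|)}{\Gamma(\theta np)\,(\theta n)_\lambda}\,\phi_\lambda(\operatorname{diag}u)\,\pi_0(du).$$
We apply Eq. (B.1) at trace one, and use $(\theta n)_{\lambda+e_a}=x_a(\theta n)_\lambda$. This gives
$$\pi_\lambda=\sum_aP_a(\lambda)\,\pi_{\lambda+e_a},\qquad P_a(\lambda)=\frac{x_a}{\theta np+|\lambda|}\prod_{b\ne a}\Big(1+\frac\theta{x_a-x_b}\Big). \tag{B.2}$$
In particular, $\sum_aP_a(\lambda)=1$. Let $\lambda(t)$, $t=0,1,\dots$, be the Markov chain that starts at $\lambda$ and at each step adds $e_a$ with probability $P_a$. Then $\pi_\lambda=\mathbb E\,\pi_{\lambda(t)}$ for every $t$.

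*Monotonicity.* Put $S_r(\lambda)=\sum_{a\le r}\lambda_a$ and $A_r(\lambda)=\sum_{a\le r}P_a(\lambda)$. We claim that for $r<p$,
$$\lambda\preceq\mu\ \text{ and }\ S_r(\lambda)=S_r(\mu)\quad\Longrightarrow\quad A_r(\lambda)\le A_r(\mu). \tag{B.3}$$

Split $x$ into $y=(x_1,\dots,x_r)$ and $z=(x_{r+1},\dots,x_p)$. Put
$$\gamma_a(y)=y_a\prod_{a'\ne a}\Big(1+\frac\theta{y_a-y_{a'}}\Big)\ge0,$$
and define $\gamma_b(z)\ge0$ in the same way. With $n_0=\theta np+|\lambda|$,
$$n_0A_r=\sum_a\gamma_a(y)\prod_b\Big(1+\frac\theta{y_a-z_b}\Big),\qquad n_0(1-A_r)=\sum_b\gamma_b(z)\prod_a\Big(1-\frac\theta{y_a-z_b}\Big). \tag{B.4}$$

Under the hypothesis of Eq. (B.3), we have $y(\lambda)\preceq y(\mu)$ and $z(\lambda)\preceq z(\mu)$. Also $\mu_r\ge\mu_{r+1}\ge\lambda_{r+1}$, so $\nu=(\mu_1,\dots,\mu_r,\lambda_{r+1},\dots,\lambda_p)$ is a partition of the same size.

In passing from $\lambda$ to $\nu$, only $y$ changes. The function $1-\theta/s$ is nonnegative and log-concave for $s\ge\theta$. Hence no product in the second formula of Eq. (B.4) increases, and $A_r(\lambda)\le A_r(\nu)$.

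In passing from $\nu$ to $\mu$, only $z$ changes. The function $1+\theta/s$ is log-convex for $s>0$. Hence no product in the first formula decreases, and $A_r(\nu)\le A_r(\mu)$. This proves Eq. (B.3).

Now let $\lambda\preceq\mu$, and run the two chains with the same independent uniform variables. At each step, $S_r$ increases by one exactly when the uniform variable is at most $A_r$. A strict inequality between the integers $S_r(\lambda(t))$ and $S_r(\mu(t))$ cannot be reversed in one step, and Eq. (B.3) covers the case of equality. Therefore $\lambda(t)\preceq\mu(t)$ for all $t$.

*The limit.* Let $W\sim\mathcal R_\kappa^{p,n}$. By Eq. (2.3), the entries of $(\theta W-\operatorname{diag}\kappa)/|\kappa|$ are $O(|\kappa|^{-1/2})$ in $L^2$, uniformly in $\kappa$. So for every continuous function $\psi$ on the closed simplex,
$$\int\psi\,d\pi_\kappa-\psi(\kappa/|\kappa|)\to0\qquad\text{uniformly as }|\kappa|\to\infty .$$
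If $\psi$ is also nondecreasing under majorization, then
$$\int\psi\,d\pi_\lambda=\lim_{t\to\infty}\mathbb E\,\psi\Big(\frac{\lambda(t)}{|\lambda|+t}\Big)\le\lim_{t\to\infty}\mathbb E\,\psi\Big(\frac{\mu(t)}{|\mu|+t}\Big)=\int\psi\,d\pi_\mu .$$
Thus $\lambda\preceq\mu$ implies $\pi_\lambda\preceq_{st}\pi_\mu$.

Finally, let $|\lambda|\le m$. By Eq. (B.2), $\pi_\lambda$ is a mixture of laws $\pi_\kappa$ with $|\kappa|=m$. Every such $\kappa$ is majorized by $(m,0,\dots,0)$, and the lemma follows. $\square$

## References

[1] S.C. Ahn, A.R. Horenstein, Eigenvalue ratio test for the number of factors, *Econometrica*, 81:1203–1227, 2013.

[2] M.S. Bartlett, A note on the multiplying factors for various $\chi^2$ approximations, *J. Roy. Stat. Soc. B*, 16:296–298, 1954.

[3] A. Bufetov, V. Gorin, Stochastic monotonicity in Young graph and Thoma theorem, *Int. Math. Res. Not.*, 2015(23):12920–12940, 2015.

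[4] Y. Choi, J. Taylor, R. Tibshirani, Selecting the number of principal components: estimation of the true rank of a noisy matrix, *Ann. Stat.*, 45:2590–2617, 2017.

[5] J. Faraut, A. Korányi, *Analysis on symmetric cones*, Oxford University Press, 1994.

[6] J. Forkman, H.-P. Piepho, Parametric bootstrap methods for testing multiplicative terms in GGE and AMMI models, *Biometrics*, 70:639–647, 2014.

[7] P.J. Forrester, *Log-gases and random matrices*, Princeton University Press, 2010.

[8] A.T. James, Distributions of matrix variates and latent roots derived from normal samples, *Ann. Math. Stat.*, 35:475–501, 1964.

[9] D.E. Johnson, F.A. Graybill, An analysis of a two-way model with interaction and no replication, *J. Amer. Stat. Assoc.*, 67:862–868, 1972.

[10] S. Kritchman, B. Nadler, Non-parametric detection of the number of signals, *IEEE Trans. Sig. Proc.*, 57:3930–3941, 2009.

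[11] I.G. Macdonald, *Symmetric functions and Hall polynomials*, 2nd ed., Oxford University Press, 1995.

[12] M.G. Marasinghe, Asymptotic tests and Monte-Carlo studies associated with the multiplicative interaction model, *Comm. Stat. Theory Methods*, 14:2219–2231, 1985.

[13] B. Nadler, On the distribution of the ratio of the largest eigenvalue to the trace of a Wishart matrix, *J. Mult. Anal.*, 102:363–371, 2011.

[14] J.R. Schott, Optimal bounds for the distributions of some test criteria for tests of dimensionality, *Biometrika*, 71:561–567, 1984.

[15] J.R. Schott, A note on the critical values used in stepwise tests for multiplicative components of interaction, *Comm. Stat. Theory Methods*, 15:1561–1570, 1986.

[16] J.R. Schott, A high-dimensional test for the equality of the smallest eigenvalues of a covariance matrix, *J. Mult. Anal.*, 97:827–843, 2006.

[17] Y. Sheena, A. Takemura, Inference on eigenvalues of Wishart distribution using asymptotics with respect to the dispersion of population eigenvalues, arXiv:0704.2278, 2007.

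[18] V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Stat.*, 36:423–439, 1965.

[19] J. Virta, Testing for subsphericity when $n$ and $p$ are of different asymptotic order, arXiv:2101.09711, 2021.

[20] *Stochastic monotonicity of noncentral Wishart eigenvalues*, preprint, arXiv:2612.44485.
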